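# Fixed Groupings Need $n^{1-o(1)}$ Solutions to Remove Gradient Conflict in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Many-objective methods split $n$ objectives among $m\ll n$ solutions, in the hope that objectives sharing a solution no longer conflict. We determine how many solutions this takes in the worst case, up to a factor $n^{o(1)}$. Conflict is measured to first order, from nonzero gradients at a common point, in unrestricted dimension. A group is *$\kappa$-compatible* if, under every reweighting, its multi-gradient descent direction is at least $\kappa$ times as long as it would be for orthogonal gradients.

For every fixed $\kappa\in(0,1]$, we construct $n$ gradients that cannot be covered by fewer than $n\exp(-O((\log n)^{2/3}\log\log n))$ compatible groups. The bound remains $n^{1-o(1)}$ for $\kappa=\exp(-(\log n)^{0.49})$. Conversely, for every sufficiently small fixed $\kappa$, $n\exp(-\Omega(\sqrt{\log n}))$ groups always suffice. If the groups may depend on the weights, Ball's complex plank theorem shows that three groups achieve the corresponding guarantee with $\kappa=1/\sqrt6$.

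## 1 Introduction

A model trained on several objectives must reconcile their gradients. The multi-gradient descent algorithm (MGDA) does so by following a direction that harms none of them (Désidéri, 2012). With many objectives, a nonnegative combination of the gradients can nearly cancel, and the common direction then makes little progress.

A natural remedy is to train several models. Many-Objective Multi-Solution Transport (MosT) matches $n$ objectives to $m\ll n$ solutions and runs a reweighted MGDA for each solution (Li et al., 2024). Its premise, shared with task grouping, is that a suitable matching leaves each solution with mutually consistent objectives. The convergence analysis of MosT shows that the descent directions become small. It does not say whether this is because the objectives have been optimized or because their gradients cancel.

This leads to a basic question: *how many solutions are needed before $n$ objectives can be grouped without conflict?*

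One might expect a small number. A generic hyperplane splits the gradients into two groups, each with a common descent direction. Nearly opposite pairs can be separated by graph coloring. We show that the answer is nevertheless almost $n$. All results concern first-order conflict and are worst-case over the gradients and the dimension.

- **Almost one solution per objective is necessary (Theorem 1).** Let $\exp(-(\log n)^{0.49})\le\kappa\le1$. There are $n$ unit gradients such that, in every group, all but $n^{o(1)}$ members are *blocked*. Any unit step that improves a blocked objective at rate $\kappa$ does total harm greater than $1$ to its group. All pairwise cosines are at most $\kappa$ in absolute value.
- **Sublinearly many solutions are sufficient (Theorem 2).** For small fixed $\kappa$, any $n$ gradients split into $n\exp(-\Omega(\sqrt{\log n}))$ compatible groups.
- **Re-matching reduces the number to three (Proposition 1).** For each given weighting, some partition into three groups is within a factor $\sqrt6$ of orthogonal gradients in total step length. No constant factor is possible with two groups.

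Theorem 1 is the main result. Together with Proposition 1, it gives a worst-case separation of $n^{1-o(1)}$ against $3$ between fixing a matching and letting it respond to the weights.

## 2 Related Work

**Single-Solution MOO.** MGDA was brought to multi-task learning by Sener and Koltun (2018). Gradient episodic memory improves one task subject to harming no other (Lopez-Paz and Ranzato, 2017). Gradient surgery targets pairs of gradients with negative cosine (Yu et al., 2020). Our lower bound concerns all directions, so it does not depend on how the direction is computed.

**Multi-Solution MOO.** Task grouping selects which tasks to train together (Standley et al., 2020; Fifty et al., 2021). Besides MosT, formulations with few solutions and many objectives include those of Ding et al. (2024), Lin et al. (2024) and Guo et al. (2026). Luo and Mixon (2025) analyze balanced transport clustering under mixture models. We know of no earlier determination of the number of groups needed to remove gradient conflict.

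**Geometry of Partitions.** The closest earlier lower bounds come from nearly opposite pairs, through graphs with small vector chromatic number and large chromatic number (Karger et al., 1998; Feige et al., 2004). A pair fails to be $\kappa$-compatible only if its cosine is below $-1+\kappa^2$. The coloring algorithm of Karger et al. separates all such pairs with $n^{O(\kappa^2)}\operatorname{polylog}n$ groups. Pairs therefore cannot yield Theorem 1.

If the Gram matrix of the unit gradients has norm at most $B$, restricted invertibility gives a well-conditioned subset of size $\Omega(n/B)$ (Bourgain and Tzafriri, 1987). The solution of the Kadison–Singer problem gives a partition into $O(B)$ such subsets (Marcus et al., 2015; Bownik et al., 2019). Our question is the analogue for *nonnegative* coefficients, with no bound on $B$. Repeated vectors, which make a bound on $B$ necessary in those theorems, are harmless here.

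## 3 Conflict-Free Matching

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $a_-=\max(-a,0)$.

Let $L_1,\dots,L_n$ have nonzero gradients at a common point $\theta_0$, such as a shared model from which the solutions branch. Their unit descent directions are
$$x_i=-\nabla L_i(\theta_0)/\|\nabla L_i(\theta_0)\|.$$
A matching $\Gamma\in\mathbb R_+^{n\times m}$ with nonzero rows gives solution $j$ the group $S_j=\{i:\Gamma_{i,j}>0\}$. The groups cover $[n]$ and may overlap.

For a group $S$ and *demands* $t\in\mathbb R_+^S$, define
$$\operatorname{cost}_S(t)=\min\{\|v\|:\langle v,x_i\rangle\ge t_i\text{ for all }i\in S\},$$
with value $\infty$ if no such $v$ exists. Orthogonal gradients have cost exactly $\|t\|$.

This is the quantity that MGDA computes. The $\Gamma$-reweighted MGDA direction on $S_j$ has length $1/\operatorname{cost}_{S_j}(t)$, where $t_i=1/(\Gamma_{i,j}\|\nabla L_i(\theta_0)\|)$ (Appendix A). The demands thus change with the weights, the loss scales and the gradient norms.

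**Definition 1 (Compatible Groups).** A group $S$ is *$\kappa$-compatible* if $\operatorname{cost}_S(t)\le\|t\|/\kappa$ for all $t\in\mathbb R_+^S$. Let $M(n,\kappa)$ be the least $m$ such that any $n$ unit vectors, in any dimension, can be covered by $m$ such groups.

By duality (Appendix A), compatibility is equivalent to
$$\Big\|\sum_{i\in S}\lambda_ix_i\Big\|\ge\kappa\|\lambda\|\qquad\text{for all }\lambda\in\mathbb R_+^S.\tag{1}$$
Subsets of compatible groups are compatible, so covers and partitions give the same $M(n,\kappa)$.

Our lower bound holds for a much weaker requirement, which treats one objective at a time and tolerates some harm.

**Definition 2 (Free and Blocked Objectives).** An objective $k\in S$ is *$\kappa$-free in $S$* if some *witness* $v$ satisfies
$$\|v\|\le1,\qquad\langle v,x_k\rangle\ge\kappa,\qquad\sum_{i\in S}\langle v,x_i\rangle_-\le1.$$
Otherwise it is *blocked*.

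Every member of a $\kappa$-compatible group is $\kappa$-free, as the demand $t=\kappa e_k$ shows.

## 4 Properties of Fixed Matchings

### 4.1 Almost $n$ Solutions Are Necessary

**Theorem 1 (Lower Bound).** There are absolute constants $C,n_0$ with the following property. For $n\ge n_0$ and $0<\kappa\le1$, put
$$h=\log\frac{\log n}{\kappa},\qquad N=\exp\!\Big(C\,(h\log n)^{2/3}(\log\log n)^{1/3}\Big).$$
There are $n$ unit vectors in dimension at most $N$, with $|\langle x_i,x_k\rangle|\le\kappa$ for $i\ne k$, such that every $S\subseteq[n]$ has at most $N$ members that are $\kappa$-free in $S$. In particular,
$$M(n,\kappa)\ge n/N.$$

If $\kappa\ge\exp(-(\log n)^a)$ for a fixed $a<1/2$, then $N=n^{o(1)}$.

The proof is in Appendix B. Its main step concerns many gradients spread evenly through a subspace of small dimension. A witness for one of them has inner products of noticeable size with the others. To keep these nonnegative, a typical witness needs a component along the mean of those gradients. We call this mean direction a *hub*.

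We place each gradient in many overlapping subspaces, using tensor products of independent random projections. The hubs from different subspaces are nearly orthogonal, so a unit witness can afford only a few of them. A sunflower and entropy argument shows that every large group has a member that needs too many.

### 4.2 Sublinearly Many Solutions Are Sufficient

**Theorem 2 (Upper Bound).** There are absolute constants $c,\kappa_0,n_0>0$ such that, for $n\ge n_0$ and $1/n\le\kappa\le\kappa_0$,
$$M(n,\kappa)\le n\exp\!\Big(-c\sqrt{\log n\,\log(1/\kappa)}\Big).$$

The proof, in Appendix C, iterates a dichotomy. Either a random sample contains no strong cancellation, or a sizable subset has a better common descent direction.

For fixed $\kappa\le\kappa_0$, the two theorems give
$$\Omega\big((\log n)^{1/2}\big)\le\log\frac{n}{M(n,\kappa)}\le O\big((\log n)^{2/3}\log\log n\big).$$

## 5 Re-Matching as the Weights Change

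Write $t_S$ for the restriction of $t$ to $S$. A partition consists of $\kappa$-compatible groups exactly when
$$\sum_j\operatorname{cost}_{S_j}(t_{S_j})^2\le\|t\|^2/\kappa^2\tag{2}$$
for all $t\in\mathbb R_+^n$. We now allow the partition to depend on $t$.

**Proposition 1 (Three Solutions).** For any unit vectors $x_1,\dots,x_n$ and any $t\in\mathbb R_+^n$, some partition into at most three groups satisfies (2) with $\kappa=1/\sqrt6$. With two groups and odd $n\ge3$, there are instances where (2) forces $\kappa\le\pi/(2\sqrt n)$.

*Proof.* The first part follows directly from the complex plank theorem (Ball, 2001). It states that, for unit vectors $x_i$ in a complex Hilbert space and $t_i\ge0$, some $z$ with $\|z\|=\|t\|$ has $|\langle z,x_i\rangle|\ge t_i$ for all $i$.

Apply it in the complexification. Let $\omega$ be a primitive cube root of unity, and put $v_j=2\operatorname{Re}(\omega^jz)$ for $j=0,1,2$. One of the three rotations of $\langle z,x_i\rangle$ lies within angle $\pi/3$ of the positive axis. Assign $i$ to that $j$, so that $\langle v_j,x_i\rangle\ge t_i$. Finally, $\sum_j\|v_j\|^2=6\|z\|^2$.

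For the second part, take $n$ equally spaced vectors on a circle and all $t_i=1$. One group has at least $(n+1)/2$ members, so any arc containing it has length at least $\pi-\pi/n$. Its cost is therefore at least $1/\sin(\pi/2n)\ge2n/\pi$, while $\|t\|=\sqrt n$. ∎

This is an existence statement. We do not claim that the loss-based transport step of MosT finds such a partition.

## 6 Applications

**Soft matchings.** Take the linear objectives $L_i(\theta)=-\langle x_i,\theta\rangle$ with the vectors of Theorem 1. Their gradients are the same wherever the solutions lie. Under any matching to $m$ solutions, fractional or not, at most $mN$ objectives are free in some group. If $m\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$ and $N=n^{o(1)}$, all but a vanishing fraction of the objectives are blocked in every group they join.

**Whole trajectories.** Let the $L_i$ be any differentiable convex functions with gradients $-x_i$ at $\theta_0$. Suppose $\theta$ is no worse than $\theta_0$ for every objective in $S$. Convexity gives
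$$0\le L_i(\theta_0)-L_i(\theta)\le\langle x_i,\theta-\theta_0\rangle\qquad(i\in S).$$
Every objective blocked in $S$ has therefore improved by at most $\kappa\|\theta-\theta_0\|$, however $\theta$ was found.

**Pairwise affinities.** For $\kappa=1/\log n$, all cosines in the construction tend to zero. Small pairwise cosines thus do not imply that any grouping into $n^{1-\varepsilon}$ compatible groups exists.

## 7 Conclusion

Removing first-order conflict for all weightings, at any fixed $\kappa$, takes $n^{1-o(1)}$ solutions in the worst case. For a single weighting, three solutions suffice up to a constant factor. A comparable guarantee for a small fixed grouping must therefore assume more about the gradients or restrict the weights. We have not determined the lower-order term exactly: the exponent of $\log n$ in $\log(n/M(n,\kappa))$ lies between $1/2$ and $2/3$ for small fixed $\kappa$.

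## Broader Impact

These are worst-case theoretical results. They limit what task grouping can guarantee to individual users or tasks, and they do not predict its performance on a given dataset.

## A Background on MGDA and Duality

**MGDA and cost.** For positive demands, the reweighted MGDA direction $d$ is the minimum-norm point of $\operatorname{conv}\{x_i/t_i:i\in S\}$. Every $v$ meeting the demands has $\langle v,d\rangle\ge1$, so the cost is at least $1/\|d\|$. If $d\ne0$, minimality gives $\langle d,x_i/t_i\rangle\ge\|d\|^2$, so $d/\|d\|^2$ meets the demands. Hence $\|d\|=1/\operatorname{cost}_S(t)$. Since the cost is monotone in $t$, it suffices to check Definition 1 for positive demands.

**Equivalence with (1).** Suppose $S$ is $\kappa$-compatible, and let $v$ be optimal for $t=\lambda$. Then
$$\|\lambda\|^2\le\Big\langle v,\sum_i\lambda_ix_i\Big\rangle\le\frac{\|\lambda\|}{\kappa}\Big\|\sum_i\lambda_ix_i\Big\|,$$
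which is (1).

Conversely, suppose $\operatorname{cost}_S(t)>\|t\|/\kappa$. The compact convex set $\{(\langle v,x_i\rangle)_{i\in S}:\|v\|\le\|t\|/\kappa\}$ is then disjoint from $t+\mathbb R_+^S$. Strict separation gives $\lambda\ge0$ with
$$\frac{\|t\|}{\kappa}\Big\|\sum_i\lambda_ix_i\Big\|<\langle\lambda,t\rangle\le\|\lambda\|\|t\|,$$
so (1) fails.

## B Proof of Theorem 1

Throughout, $n$ exceeds a large absolute constant. If $h^2\log\log n\ge\log n$, then $N\ge n$ for $C\ge1$, and orthonormal vectors prove the theorem. Assume from now on that $h^2\log\log n<\log n$.

### B.1 The Construction

Set
$$\ell=\Big\lceil\Big(\frac{h\log n}{\log\log n}\Big)^{1/3}\Big\rceil,\quad b=\lceil n^{1/\ell}\rceil,\quad q=\lceil4\log n\rceil,$$
$$r=\ell q^2,\quad p=\ell^2r,\quad D=p^\ell,\quad A=4\sqrt q.$$
Our assumption and $h\ge\log\log n$ give $\max\{h,(\log n)^{1/3}\}\le\ell\le\log n$. Consequently,
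$$n\le b^\ell\le n^2,\qquad\log D=O(\ell\log\log n),\qquad A/\kappa\le e^h\le D^{1/10}.\tag{3}$$

For each position $i\in[\ell]$ and symbol $a\in[b]$, let $P_{i,a}$ be an independent, uniformly random orthogonal projection of rank $r$ on $\mathbb R^p$.

For a word $w\in[b]^\ell$ and $J\subseteq[\ell]$, let $P_{w,J}$ act on $\mathbb R^D=(\mathbb R^p)^{\otimes\ell}$ by $P_{i,w_i}$ in each factor $i\in J$, and by the identity in the other factors. Its rank is $D_J=D\ell^{-2|J|}$, and $P_{w,J}P_{w,J'}=P_{w,J\cup J'}$.

Given the projections, draw $x_w$ uniformly from the unit sphere of the range of $P_{w,[\ell]}$, independently for each $w$. We prove the assertions for all $b^\ell$ vectors and then keep any $n$ of them.

A *sunflower with core* $U\subsetneq[\ell]$ is a set of words that agree at every position in $U$ and are pairwise different at every position outside $U$. Call $w$ *$(U,v)$-regular* if
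$$|\langle v,x_w\rangle|\le\frac{A\|v\|}{\sqrt{D_U}}\qquad\text{and}\qquad\|P_{w,J}v\|\le3\ell^{-|J|}\|v\|\ \text{ for all }J\subseteq[\ell]\setminus U.$$

**Lemma 1 (Regularity).** With positive probability, both of the following hold.

1. For every $v\in\mathbb R^D$ and every sunflower with core $U$, fewer than $D^2$ members fail to be $(U,v)$-regular.
2. $|\langle x_w,x_{w'}\rangle|\le\kappa$ for all $w\ne w'$.

*Proof.* For a unit $u\in\mathbb R^p$, the variable $\|P_{i,a}u\|^2$ has law $\mathrm{Beta}(r/2,(p-r)/2)$. Hence
$$\mathbb E\|P_{i,a}u\|^{2q}=\prod_{s=0}^{q-1}\frac{r+2s}{p+2s}\le\ell^{-2q}e^{q^2/r}=\ell^{-2q}e^{1/\ell}.$$
When the projection acts on one factor of a unit tensor, the squared norm is a convex combination of such variables. Jensen's inequality gives the same bound. Applying the independent projections one at a time, we obtain, for a fixed unit $v$,
$$\mathbb E\|P_{w,J}v\|^{2q}\le e\,\ell^{-2q|J|}.\tag{4}$$
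Given all projections, the moments of the uniform law on a sphere give
$$\mathbb E\big[\langle v,x_w\rangle^{2q}\,\big|\,(P_{i,a})\big]\le(2q/r^\ell)^q\,\|P_{w,[\ell]}v\|^{2q}.\tag{5}$$

Fix a unit $v$ and a sunflower with core $U$, and condition on the projections used in its core. For a member $w$, use $\|P_{w,[\ell]}v\|\le\|P_{w,[\ell]\setminus U}v\|$ and $r^\ell\ell^{2(\ell-|U|)}=D_U$. Then (4) and (5) bound the conditional moment of $\langle v,x_w\rangle$ of order $2q$ by $e(2q/D_U)^q$.

By Markov's inequality, the bounds
$$|\langle v,x_w\rangle|\le2\sqrt{2q/D_U},\qquad\|P_{w,J}v\|\le2\ell^{-|J|}\quad(J\subseteq[\ell]\setminus U)\tag{6}$$
all hold except with conditional probability at most $(2^\ell+1)e4^{-q}\le n^{-4}$. These failure events are conditionally independent across the members, because they use different projections outside the core.

Take a $(1/D)$-net of the unit sphere with at most $(3D)^D$ points. The probability that (6) fails for all members of some sunflower of size $D^2$, at some net point, is at most
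$$2^\ell(3D)^D\,n^{2D^2}\,n^{-4D^2}=o(1).$$
Since $1/D\le\min\{D_U^{-1/2},\ell^{-\ell}\}$, the bounds (6) at a nearest net point imply $(U,v)$-regularity for a unit $v$. Homogeneity gives the first assertion.

For the second, condition also on $x_{w'}$ and apply (5) with $v=x_{w'}$. Each of the at most $n^4$ pairs has $|\langle x_w,x_{w'}\rangle|\le\sqrt{8q/r^\ell}$ except with probability $4^{-q}\le n^{-5}$. Finally, $\sqrt{8q/r^\ell}\le e^{-\ell}\le e^{-h}\le\kappa$. ∎

Fix an outcome satisfying Lemma 1. The rest of the proof is deterministic.

### B.2 Hubs

The free members of a group remain free when its other members are removed. It therefore suffices to bound $|S|$ when every $w\in S$ is $\kappa$-free in $S$. Fix such an $S$ and witnesses $v_w$, and set
$$\gamma=\frac{\kappa^2}{8A^2},\qquad K=D^4.$$

Call $U$ a *hub set of $w$* if there is a vector $y$ with
$$\|y\|\le1,\qquad P_{w,U}y=y,\qquad\langle v_w,y\rangle\ge\gamma,$$
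$$\|P_{w,J}y\|\le3\ell^{-|J|}\quad\text{for all }J\subseteq[\ell]\setminus U.$$

**Lemma 2 (A Witness Has Few Hubs).** Each $w\in S$ has at most $25/\gamma^2$ hub sets.

*Proof.* Suppose it has $R\ge1$ hub sets, with vectors $y_U$. The projections $P_{w,J}$ commute, so
$$\langle y_U,y_V\rangle=\langle P_{w,V\setminus U}\,y_U,\ P_{w,U\setminus V}\,y_V\rangle\le9\ell^{-|U\triangle V|}.$$
Since $\|v_w\|\le1$,
$$(R\gamma)^2\le\Big\|\sum_Uy_U\Big\|^2\le9R(1+1/\ell)^\ell\le25R.\qquad∎$$

**Lemma 3 (Every Large Sunflower Forces a Hub).** Every sunflower $F\subseteq S$ with $K$ members has a member for which its core $U$ is a hub set.

*Proof.* Form the $K\times K$ matrix $G_{w,w'}=\langle v_w,x_{w'}\rangle$ indexed by $F$. The vectors $x_{w'}$ lie in the common range of the projections $P_{w',U}$, so $\operatorname{rank}G\le D_U$. Also $\operatorname{tr}G\ge\kappa K$.

We use the standard inequality $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\|G\|_F^2$, which follows from Cauchy–Schwarz on the singular values (compare Alon, 2009). It gives
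$$\sum_{w,w'}G_{w,w'}^2\ge\kappa^2K^2/D_U.$$

By Lemma 1, all but $D^2$ entries in each row have absolute value at most $A/\sqrt{D_U}$. The others have absolute value at most $1$. By Definition 2, the negative parts in each row sum to at most $1$. Therefore
$$\frac{\kappa^2K^2}{D_U}\le\frac A{\sqrt{D_U}}\Big(\sum_{w,w'}G_{w,w'}+2K\Big)+KD^2.$$
By (3), $(2A\sqrt{D_U}+D^2D_U)/K\le\kappa^2/2$. Writing $\bar x=K^{-1}\sum_{w\in F}x_w$, we obtain
$$\frac1K\sum_{w\in F}\langle v_w,\bar x\rangle\ge\frac{\kappa^2}{2A\sqrt{D_U}}.\tag{7}$$

In particular $\bar x\ne0$. Lemma 1 with $v=\bar x/\|\bar x\|$ gives
$$\|\bar x\|\le\frac A{\sqrt{D_U}}+\frac{D^2}K\le\frac{2A}{\sqrt{D_U}}.$$
Put $y=\sqrt{D_U}\,\bar x/(2A)$. Then $\|y\|\le1$, and $P_{w,U}y=y$ for all $w\in F$.

By (7), the numbers $\langle v_w,y\rangle$ have average at least $2\gamma$, and each is at most $1$. So at least $\gamma K\ge D^2$ of them are at least $\gamma$. By Lemma 1, one of the corresponding words is $(U,y)$-regular. For that word, $U$ is a hub set. ∎

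### B.3 Counting

The next lemma combines the sunflower extraction of Erdős and Rado (1960) with a pointwise form of the chain-rule argument behind Shearer's inequality (Chung et al., 1986).

**Lemma 4 (Few Cores Imply Few Words).** Let $K\ge2$ and $R\ge1$. Suppose each word of a nonempty set $S\subseteq[b]^\ell$ has a list of at most $R$ subsets of $[\ell]$. Suppose also that every sunflower of size $K$ in $S$ has a member whose list contains its core. With $k=\lfloor\log_2R\rfloor+1$ and $E=2^{\ell+2}$,
$$\log|S|<2\big(k\log b+3\log E+\ell\log(\ell K)\big).\tag{8}$$

*Proof.* Put $H=\log|S|$ and suppose (8) fails. For $w\in S$ and $T\subseteq[\ell]$, the *$T$-class* of $w$ consists of the words of $S$ that agree with $w$ on $T$. Write its size as $|S|e^{-a_w(T)}$.

Define $\pi_w(i)=a_w([i])-a_w([i-1])\ge0$ and $\pi_w(U)=\sum_{i\in U}\pi_w(i)$. Then $\pi_w([\ell])=H$. We show that each of the following properties fails for at most a quarter of the words.

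**(i)** *For all $T$, $a_w(T)\le|T|\log b+\log E$.*

There are at most $b^{|T|}$ classes for a given $T$. Those of size below $|S|/(Eb^{|T|})$ contain at most $|S|/E$ words in total. Sum over the $2^\ell$ choices of $T$.

**(ii)** *For all $U$, $\pi_w(U)\le a_w(U)+\log E$.*

Let $\mu$ denote the uniform law on $S$, as well as its marginals and conditionals. Then
$$\mathbb E_{w\sim\mu}\,e^{\pi_w(U)-a_w(U)}=\sum_{w\in S}\mu(w_U)\prod_{i\notin U}\mu(w_i\mid w_{<i})\le1.$$
To see the inequality, fix $w_U$ and sum out the other positions from last to first. Markov's inequality and a union bound over $U$ give the claim.

**(iii)** *For all $T$ with $a_w(T)\le k\log b+\log E$, the list of $w$ contains a set $U\supseteq T$ with*
$$a_w(U)\le a_w(T)+\log E+\ell\log(\ell K).$$

Fix $T$ and a $T$-class $X$ with $|X|\ge|S|/(Eb^k)$. Let $Y\subseteq X$ consist of the words with no such $U$. It suffices to show that $|Y|<|X|/E$. Suppose otherwise. Since (8) fails, $|Y|>(\ell K)^\ell$.

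Start with $U=T$ and $Y'=Y$. While some symbol at a position outside $U$ occurs in at least a $1/(\ell K)$ fraction of $Y'$, restrict $Y'$ to that symbol and add the position to $U$. At the end, $|Y'|\ge|Y|/(\ell K)^\ell>1$, so $U\ne[\ell]$.

Each word of $Y'$ now agrees somewhere outside $U$ with fewer than $|Y'|/K$ words of $Y'$, itself included. Greedy selection therefore gives a sunflower of size $K$ with core $U$. One of its members lists $U$, and its $U$-class has size at least $|Y'|\ge|X|/(E(\ell K)^\ell)$. This contradicts its membership in $Y$ and proves the claim.

Now take a word $w$ with all three properties. Every $T$ with $|T|\le k$ is contained in a listed set $U$ satisfying
$$\pi_w(U)\le k\log b+3\log E+\ell\log(\ell K)\le H/2.$$
Draw $k$ positions independently with probabilities $\pi_w(i)/H$. They all lie in a given set of weight at most $H/2$ with probability at most $2^{-k}$. Since $R2^{-k}<1$, some outcome is contained in no such listed set. This is a contradiction. ∎

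### B.4 Completing the Proof

Give each word the list of its hub sets. By Lemmas 2 and 3, Lemma 4 applies with $K=D^4$ and $R=25/\gamma^2\le1600e^{4h}$. Thus $k=O(h)$, and (3) yields
$$\log|S|=O\Big(\frac{h\log n}{\ell}+\ell^2\log\log n\Big)=O\big((h\log n)^{2/3}(\log\log n)^{1/3}\big).$$
The same bound holds for $\log D$. Every $\kappa$-compatible group therefore has at most $N$ members, and a cover needs at least $n/N$ groups. ∎

## C Proof of Theorem 2

### C.1 Sampling a Well-Conditioned Subset

The following lemma uses decoupling and dyadic blocks, as in restricted isometry estimates for independent columns (Adamczak et al., 2011).

**Lemma 5.** There is an absolute constant $C_1\ge1$ with the following property. Let $N\ge2$ and $\tau\ge1/N$. Let $X$ be a finite family of at least $N$ unit vectors. Suppose that, for every unit $u$, at most an $N^{-C_1}$ fraction of $X$ has $|\langle u,x\rangle|>\tau$. Then $X$ has distinct members $x_1,\dots,x_N$ such that
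$$\Big\|\sum_i\lambda_ix_i\Big\|\ge\tfrac12\|\lambda\|-C_1\tau\|\lambda\|_1\qquad\text{for all }\lambda\in\mathbb R^N.\tag{9}$$

*Proof.* We fix a small absolute constant $\varepsilon$ below, and then take $C_1$ large in terms of $\varepsilon$. We may assume $\tau<1/(2C_1)$, since otherwise (9) is trivial.

**Step 1: sampling.** Draw $x_1,\dots,x_N$ independently and uniformly from $X$. With positive probability, the following holds.

$(\ast)$ For each nonempty $I\subseteq[N]$ and each $u\in\operatorname{span}\{x_i:i\in I\}$, at most $\varepsilon|I|$ indices $i\notin I$ have $|\langle u,x_i\rangle|>2\tau\|u\|$.

Indeed, condition on the vectors indexed by $I$, and take a $\tau$-net of the unit sphere of their span, of size at most $(3N)^{|I|}$. A union bound shows that $(\ast)$ fails with probability at most
$$\sum_{k\ge1}N^k(3N)^kN^{-(C_1-1)\varepsilon k}<1.$$
Fix a sample satisfying $(\ast)$. The case $|I|=1$ shows that its members are distinct.

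**Step 2: sparse coefficients.** Write $\Phi\lambda=\sum_i\lambda_ix_i$ and $s=\lfloor\varepsilon/\tau^2\rfloor\ge1$. Let $\delta$ be the maximum of $\big|\|\Phi\lambda\|^2-1\big|$ over unit vectors with at most $s$ nonzero entries, and put $\rho=\sqrt{1+\delta}$. We show that $\delta\le1/2$.

Take disjointly supported $\alpha,\beta$, each of norm at most $1$ and with at most $s$ nonzero entries. Sort the entries of $\alpha$ by decreasing magnitude and cut them into pieces $\alpha^0,\alpha^1,\dots$ of sizes $1,2,4,\dots$. The numbers $a_j=2^{j/2}\|\alpha^j\|_\infty$ satisfy $a_j\ge\|\alpha^j\|$ and $\sum_ja_j^2\le3$. Define $\beta^l$ and $b_l$ in the same way.

Let $u_j=\Phi(\alpha^0+\dots+\alpha^j)$, so that $\|u_j\|\le\rho$. By $(\ast)$, the set
$$Z_j=\{i\in\operatorname{supp}\beta:|\langle u_j,x_i\rangle|>2\tau\rho\}$$
has size at most $\varepsilon2^{j+1}$.

For $i\in\operatorname{supp}\beta^l$, telescope from the largest $j\le l$ with $i\notin Z_j$, using $u_{-1}=0$ if there is none. This gives
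$$\langle u_l,x_i\rangle=\xi_i+\sum_{j\le l}\mathbf 1[i\in Z_j\cap\dots\cap Z_l]\,\langle\Phi\alpha^j,x_i\rangle,\qquad|\xi_i|\le2\tau\rho.$$
The restriction of $\beta^l$ to a subset of $Z_j$ has norm at most $\sqrt{2\varepsilon}\,2^{(j-l)/2}b_l$. Multiplying by $\beta_i$ and summing over all $i$, we get
$$\Big|\sum_{j\le l}\langle\Phi\alpha^j,\Phi\beta^l\rangle\Big|\le2\tau\rho\sqrt s+\sqrt{2\varepsilon}\,\rho^2\sum_{j\le l}2^{(j-l)/2}a_jb_l=O(\sqrt\varepsilon\,\rho^2).$$
The terms with $j>l$ obey the same bound: exchange $\alpha$ and $\beta$, and stop each prefix one block earlier. Hence $|\langle\Phi\alpha,\Phi\beta\rangle|\le C_2\sqrt\varepsilon\,\rho^2$ for an absolute constant $C_2$.

For a uniformly random subset $I\subseteq[N]$,
$$\|\Phi\lambda\|^2-\|\lambda\|^2=4\,\mathbb E\langle\Phi\lambda_I,\Phi\lambda_{I^c}\rangle.$$
Therefore $\delta\le4C_2\sqrt\varepsilon(1+\delta)$. Choosing $\varepsilon<1$ with $4C_2\sqrt\varepsilon\le1/3$ gives $\delta\le1/2$.

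**Step 3: general coefficients.** Sort any $\lambda$ by decreasing magnitude and cut it into pieces $\lambda^0,\lambda^1,\dots$ of size $s$. Then $\sum_{j\ge1}\|\lambda^j\|\le\|\lambda\|_1/\sqrt s$, so
$$\|\Phi\lambda\|\ge\sqrt{1/2}\,\|\lambda^0\|-\sqrt{3/2}\,\frac{\|\lambda\|_1}{\sqrt s}\ge\tfrac12\|\lambda\|-\frac{2\|\lambda\|_1}{\sqrt s}.$$
Since $2/\sqrt s\le C_1\tau$ for large $C_1$, this proves (9). ∎

### C.2 Iterating

Let $\kappa_0=(4C_1)^{-2}$ and $B=1/(4C_1\kappa)$, so that $B\ge\kappa^{-1/2}$. Put
$$N=\Big\lceil\exp\big(2c\sqrt{\log n\,\log(1/\kappa)}\big)\Big\rceil,\qquad J=\Big\lceil\frac{\log N}{\log B}\Big\rceil,\qquad\tau_j=\frac{B^j}N.$$
Because $\log(1/\kappa)\le\log n$, a small enough absolute $c$ ensures, for large $n$, that
$$N(2N^{C_1})^J\le\sqrt n.\tag{10}$$

We claim that every family $X_0$ of at least $\sqrt n$ unit vectors contains a $\kappa$-compatible group of size $N$.

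Suppose $X_j$ violates the fraction hypothesis of Lemma 5 with $\tau=\tau_j$. Choosing a sign, we find a unit $u$ and a subfamily $X_{j+1}\subseteq X_j$ with
$$|X_{j+1}|\ge\frac{|X_j|}{2N^{C_1}},\qquad\langle u,x\rangle>\tau_j\ \text{ for all }x\in X_{j+1}.$$
Since $\tau_J\ge1$, this process stops at some $j\le J$. By (10), $|X_j|\ge N$. Apply Lemma 5 to $X_j$.

If $j=0$, then (9) gives $\|\Phi\lambda\|\ge(\tfrac12-C_1/\sqrt N)\|\lambda\|\ge\kappa\|\lambda\|$.

If $j\ge1$ and $\lambda\ge0$, the last direction $u$ gives $\|\Phi\lambda\|\ge\tau_{j-1}\|\lambda\|_1$. Combining this with (9),
$$\|\Phi\lambda\|\ge\frac{\|\lambda\|}{2(1+C_1B)}\ge\kappa\|\lambda\|.$$

In both cases (1) holds, which proves the claim.

Remove such groups until fewer than $\sqrt n$ vectors remain, and make the remaining vectors singletons. Since $N\le\sqrt n$, the number of groups is at most
$$\frac nN+\sqrt n\le\frac{2n}N\le n\exp\big(-c\sqrt{\log n\,\log(1/\kappa)}\big).\qquad∎$$
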